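# Optimal Analog to Digital Converters at High Resolution: Delta-Sigma Modulation for Minimum-Phase Filters and an Integer Law for the Peak Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Analog to Digital Converters (ADCs) that emit one of $K$ symbols per sample, with arbitrary causal encoding and decoding. The cost is the worst-case peak of the filtered error over inputs bounded by one. For a scalar minimum-phase shaping filter with leading coefficient $G_0\neq0$, we prove that the optimal peak is exactly $|G_0|/(K-S)$ whenever $K\ge 4S+2$, where $S$ is the $\ell_1$ norm of the error-feedback coefficients. A Delta-Sigma Modulator (DSM) with a uniform quantizer attains it. For a scalar rational or summable filter with $G_0\ne0$ that is not minimum phase, the optimal peak is $|G_0|(\lfloor M\rfloor+1)/K+O(K^{-2})$. Here $M$ is a normalized Mahler measure, equal for rational filters to the product of the magnitudes of the zeros outside the unit circle. The integer $\lfloor M\rfloor+1$ is the least number of symbols with which the inverse filter can be tracked. One sample of latency replaces it by $M$ as $K\to\infty$, and no finite latency gives a smaller constant. The last two results extend to square multichannel filters with invertible leading coefficient.

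## I. INTRODUCTION AND MOTIVATION

An Analog to Digital Converter (ADC) describes a real-valued signal with a fixed number of bits per sample. When some frequencies matter more than others, the usual design is the Delta-Sigma Modulator (DSM), in which a uniform quantizer acts on the input plus a linear combination of past errors. The same bits could be used in many other ways. The levels could be nonuniform, they could move in response to earlier symbols, and the digital reconstruction could be nonlinear with unlimited memory. This paper asks how accurate a converter can be when only its number of symbols is prescribed.

In signal processing, much of the theory optimizes within a chosen architecture. Classical noise shaping and the no-overload condition are described in [4]. Optimal feedback filters are computed in [5]–[7], and a duality with predictive coding is developed in [8]. General causal quantizers with a hard error bound are treated in [9], where rate is measured by entropy and the cost of causality vanishes at high resolution for regular random sources. Fixed alphabets for a source without linear dynamics are treated in [10].

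In control, the data-rate theorem gives the smallest alphabet with which a bounded error is possible [11]–[13]. The smallest achievable worst-case error is known for first-order plants [12], [14], [15]. For higher order, a uniform quantizer with interval bounds gives sufficient conditions [16]. We are not aware of an exact solution for general order.

Our starting point is the work of Osqui and Megretski [1], which builds on [2], [3]. They measure an ADC by passing its error through a shaping filter and taking the worst input. They prove that a greedy DSM is optimal when the output is confined to a given, sufficiently wide uniform grid. Their condition on the width is finite only for minimum-phase filters. Their lower bound steers the quantizer input halfway between two grid points, so it does not apply to converters that use other levels.

We remove the grid and obtain three results.

1. For scalar minimum-phase filters and $K$ above an explicit threshold, the DSM has exactly the smallest peak error among all $K$-symbol converters. For the $k$th-order integrator, $k+2$ bits suffice. For the convex average costs of [1] and large $K$, no converter can gain even a fixed fraction of one quantizer level.
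2. For rational or summable filters with invertible leading coefficient, we find the high-resolution constant for the peak error, wherever the zeros lie. After normalization, it is always an integer.
3. For the same filters, one sample of latency attains the volume lower bound as $K\to\infty$.

The first result also gives exact optimal performance for a class of higher-order control problems with limited data rate.

### Notation and Terminology

- Signals take values in $\mathbb R^d$ and vanish at negative times. We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\|r\|=\sup_n|r[n]|$, and $\|\cdot\|_2$ for the Euclidean or spectral norm. Lebesgue measure is $\operatorname{vol}$.
- A *filter* is a formal series $G=\sum_{j\ge0}G_j\lambda^j$ in the delay $\lambda=z^{-1}$, with real $d\times d$ coefficients. It acts by convolution. It is *stable* (or summable) if $\|G\|_1=\sum_j|G_j|<\infty$.
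- If $G_0$ is invertible, then $G^{-1}$ is a filter. We call $G$ *minimum phase* if $G^{-1}$ is stable. This excludes zeros on the unit circle and allows unstable poles.

## II. PROBLEM FORMULATION

### A. Analog to Digital Converters

A $K$-symbol converter $\Psi$ consists of arbitrary maps
$$
s[n]=\Upsilon_n(r[0],\dots,r[n])\in\{1,\dots,K\},\qquad \hat y[n]=\Gamma_n(s[0],\dots,s[n])\in\mathbb R^d .
$$
The input satisfies $\|r\|\le1$. The output estimates the filtered input $Gr$, with error $q=Gr-\hat y$.

When $G_0$ is invertible, put $u=G^{-1}\hat y$. Then $u[n]$ is an arbitrary function of $s[0],\dots,s[n]$, and
$$
q=G(r-u).
$$
The $K$ values of $u[n]$ available after a given symbol history are its *levels*. The ADCs of [1] are the scalar converters whose levels form one fixed set. We omit the unit delay in the filter of [1], so that its $CB$ is our $G_0$. We impose no bound on memory or on the auxiliary signal $u$.

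### B. Shaping Filters

We call $G$ *factorizable* if $G_0$ is invertible and there are stable filters $N,D,X,Y$ with
$$
G=D^{-1}N,\qquad D_0=I,\qquad NX+DY=I. \tag{1}
$$
Every stable filter with invertible $G_0$ qualifies, with $D=Y=I$ and $X=0$. So does every rational one, by coprime polynomial factorization. Define
$$
M(G)=\frac1{|\det G_0|}\exp\left(\frac1{2\pi}\int_0^{2\pi}\log|\det N(e^{i\omega})|\,d\omega\right). \tag{2}
$$
Jensen's formula gives $M(G)\ge1$. For rational $G$, it also gives $M(G)=\prod|z_i|$, taken over the zeros $z_i=1/\lambda_i$ with $|z_i|>1$. The value does not depend on the factorization, as Theorem 3 also shows.

### C. Performance Measures

The *peak error* of $\Psi$ is $\sup_{\|r\|\le1}\|q\|$. We also use the average intensity of [1],
$$
\mathcal J_{G,f}(\Psi)=\sup_{\|r\|\le1}\ \limsup_{T\to\infty}\frac1T\sum_{n<T}f(|q[n]|),
$$
where $f:[0,\infty)\to[0,\infty)$ is nondecreasing.

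### D. ADC Optimization

Let $\gamma_K(G)$ be the infimum of the peak error over all $K$-symbol converters. Define $\gamma_{K,h}(G)$ in the same way for converters with *latency* $h$, in which $\hat y[n]$ may depend on $s[0],\dots,s[n+h]$.

Converters without latency have a *restart property*. Fix an initial segment of the input, and subtract its response under $G$ from all later outputs. What remains is again a $K$-symbol converter. Hence an error exceeding any $\gamma<\gamma_K(G)$ can be forced infinitely often, and $\gamma_K(G)$ is also the optimal steady-state peak.

## III. OUR APPROACH

For a scalar minimum-phase filter, write
$$
G_0/G=1-\sum_{i\ge1}a_i\lambda^i,\qquad S=\sum_{i\ge1}|a_i| . \tag{3}
$$
Every converter then obeys
$$
\frac{q[n]}{G_0}=t[n]-u[n],\qquad t[n]=r[n]+\sum_{i\ge1}a_i\frac{q[n-i]}{G_0}. \tag{4}
$$
To improve on the DSM, a decoder must learn enough about past errors to narrow the range of $t[n]$. We show that this requires overlap between quantization cells, and that for large $K$ the overlap uses more range than it saves.

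For a general filter, the greedy modulator of [1] keeps $q$ small if its grid is infinite. Its output $u=r-G^{-1}q$ may then drift without bound. A decoder that follows the drift needs only to locate $u[n]$ in a window of about the size of the input range. We therefore call a filter $F$ *$b$-trackable* if $\gamma_b(F)<\infty$, and define
$$
b(G)=\min\{b\in\{1,2,\dots\}:\ G^{-1}\text{ is }b\text{-trackable}\}. \tag{5}
$$
This suggests splitting each symbol into a quantizer index and a tracking symbol with $b(G)$ values.

The converse shows that any accurate converter contains such a tracker. We steer the filtered input near a lattice coset that meets few quantization cells. This extends the worst-case input of [1] to converters that have no grid.

## IV. MAIN RESULTS

For $K>S$, let $\widehat\Psi$ be the DSM that chooses $u[n]$ nearest to $t[n]$ among the levels
$$
\frac{2j-K-1}{K-S},\qquad j=1,\dots,K. \tag{6}
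$$
This is the greedy rule of [1], with the smallest step allowed by the classical no-overload condition. All proofs are in the Appendix.

**Theorem 1.** *Let $G$ be scalar and minimum phase, with $S$ given by (3). For $K>S$, the peak error of $\widehat\Psi$ is at most $|G_0|/(K-S)$. Moreover:*

*(a) If $K\ge4S+2$, then $\widehat\Psi$ is optimal among all $K$-symbol converters:*
$$
\gamma_K(G)=\frac{|G_0|}{K-S}. \tag{7}
$$

*(b) For each $\varepsilon>0$ there is $K_0(G,\varepsilon)$ such that, for all $K\ge K_0$ and all convex nondecreasing $f$,*
$$
f\!\left(\frac{|G_0|}{K-S+\varepsilon}\right)\le\inf_\Psi\mathcal J_{G,f}(\Psi)\le\mathcal J_{G,f}(\widehat\Psi)\le f\!\left(\frac{|G_0|}{K-S}\right).
$$

**Remark 1.** For $G=(1-\lambda)^{-k}$ we have $S=2^k-1$. The standard $k$th-order DSM with at least $k+2$ bits therefore has the least possible peak error, $1/(K+1-2^k)$.

**Remark 2.** The threshold in (a) cannot be lowered by much more than a factor of two. For the same filter with $k\ge2$, use the DSM designed for $G/(1+\lambda/k)$. Its coefficient sum is $S-(S-1)/k$, so its peak error with respect to $G$ is at most
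$$
\frac{1+1/k}{K-S+(S-1)/k}.
$$
This is smaller than $1/(K-S)$ whenever $S<K<2S-1$.

We now drop the minimum-phase assumption and allow $d$ channels.

**Theorem 2.** *Let $G_0$ be invertible.*

*(a) Suppose $b=b(G)$ is finite, and put $\kappa=\big(K/(b|\det G_0|)\big)^{1/d}$. Then for every $K$, with the convention $1/\infty=0$,*
$$
\kappa-\gamma_b(G^{-1})-|G_0^{-1}|\ \le\ \frac1{\gamma_K(G)}\ \le\ \kappa . \tag{8}
$$

*(b) If $G$ is factorizable, then*
$$
\lim_{K\to\infty}\frac{K\gamma_K(G)^d}{|\det G_0|}=b(G)=
\begin{cases}1,&G\text{ minimum phase},\\ \lfloor M(G)\rfloor+1,&\text{otherwise.}\end{cases} \tag{9}
$$

For rational filters, the second equality in (9) is the data-rate theorem [11]–[13] applied to $G^{-1}$. The new point is the first equality: the low-rate threshold of $G^{-1}$ is the high-rate constant of $G$. It is a separation statement. To leading order, nothing is lost by using a greedy uniform modulator for quantization and a separate tracker for the zero dynamics.

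**Remark 3.** For $G=1-a\lambda$, the limit of $K\gamma_K(G)$ is $1$ for $|a|<1$, is $2$ for $1\le|a|<2$, is $3$ for $2\le|a|<3$, and so on. If $a$ is an integer, (8) shows that memoryless uniform quantization, with error $(1+|a|)/K$, is optimal for every $K$.

The rounding to an integer disappears if the decoder may wait for one sample.

**Theorem 3.** *Let $G$ be factorizable. For all $K$ and all finite $h\ge0$,*
$$
K\gamma_{K,h}(G)^d\ge|\det G_0|\,M(G). \tag{10}
$$
*For each $h\ge1$, the left side converges to the right side as $K\to\infty$.*

For $G=1-\lambda$, one sample of latency thus asymptotically halves the error.

Finally, consider a scalar plant $y=G(r+\lambda^\tau v)$ with disturbance $\|r\|\le1$, control $v$, and delay $\tau\ge1$. A sensor sees $y[0],\dots,y[n]$ and sends one of $K$ symbols. The controller computes $v[n]$ from the symbols received up to time $n$.

**Corollary 1.** *If $G$ is minimum phase, the infimum of $\sup_r\|y\|$ over all sensors and controllers is*
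$$
\sum_{j<\tau}|G_j|+\gamma_K(H),\qquad H=\sum_{j\ge0}G_{j+\tau}\lambda^j .
$$
*If $H_0\ne0$ and $H$ is minimum phase, this is given exactly by (7), applied to $H$, for $K\ge4S(H)+2$.*

**Remark 4.** For the double integrator
$$
y[n]=2y[n-1]-y[n-2]+v[n-1]+r[n],
$$
we have $H=(2-\lambda)/(1-\lambda)^2$ and $S(H)=2$. The optimal peak is exactly $K/(K-2)$ for $K\ge10$.

## V. CONCLUSION

For scalar minimum-phase filters and $K\ge4S+2$, no choice of levels, adaptation or nonlinear decoding improves the peak error of the DSM. For factorizable filters, the normalized high-resolution constant is the number of symbols needed to track the inverse filter. With one sample of latency it becomes $M(G)$.

Several questions remain open. We have not found the exact optimum for $K<4S+2$, a range that includes one-bit converters. For filters that are not minimum phase, our results concern the peak error of an estimate of $Gr$. They do not determine the optimal average cost, or the optimum when $u=G^{-1}\hat y$ must stay bounded.

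## VI. APPENDIX

### A. Proof of Theorem 1(a)

Dividing by $G_0$, assume $G_0=1$. If all past errors are at most $1/(K-S)$, then (4) gives $|t[n]|\le K/(K-S)$. Some level in (6) is then within $1/(K-S)$ of $t[n]$. The bound for $\widehat\Psi$ follows by induction.

Let $K\ge4S+2$, and suppose some converter has a smaller peak error. After rescaling, it guarantees $\|q\|\le1$ for all inputs with
$$
\|r\|\le\rho=K-S+\varepsilon,\qquad\text{for some }\varepsilon>0 .
$$
We construct symbols $s_0,s_1,\dots$ and nonempty measurable sets $P_0,P_1,\dots\subset[-1,1]$ with the following property.

> $(\ast_n)$ Every error history in $P_0\times\dots\times P_{n-1}$ is produced, together with the symbols $s_0,\dots,s_{n-1}$, by some allowed input.

Property $(\ast_0)$ is trivial. Put $\ell_m=2-\operatorname{vol}P_m$ for $m\ge0$ and $\ell_m=2$ for $m<0$, and let
$$
\Delta_n=\sum_{i\ge1}|a_i|\,\ell_{n-i}\le2S .
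$$
Assume $(\ast_n)$. Let $u_1,\dots,u_K$ be the levels after $s_0,\dots,s_{n-1}$. Put $I_j=[u_j-1,u_j+1]$, and let $\nu(t)$ be the number of indices $j$ with $t\in I_j$.

*The overlap is small.* As the history ranges over the product in $(\ast_n)$, the sum $\sum_ia_iq[n-i]$ ranges over a set $A\subset[-S,S]$ of diameter at least $2S-\Delta_n$. Every point of $A+[-\rho,\rho]$ is a possible value of $t[n]$, so it lies in some $I_j$. Since $\rho>S$, this set is an interval of length at least $2K+2\varepsilon-\Delta_n$. Therefore
$$
0\le\int(\nu-1)_+=2K-\operatorname{vol}\bigcup_jI_j\le\Delta_n-2\varepsilon. \tag{11}
$$

*Some central cell is almost unshared.* Let $J=[-(\rho-S),\rho-S]$. Every value $t[n]\in J$ can be reached from every history under consideration. The intervals $I_j$ that meet $[-(\rho-S-2),\rho-S-2]$ cover that set and lie in $J$. There are thus at least $\rho-S-2\ge2S+\varepsilon$ of them. Also,
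$$
\sum_j\operatorname{vol}(I_j\cap\{\nu\ge2\})=\int_{\{\nu\ge2\}}\nu\le2\int(\nu-1)_+\le2\Delta_n .
$$
Choose $I_j\subset J$ with the smallest shared part, and set
$$
s_n=j,\qquad P_n=(I_j\cap\{\nu=1\})-u_j .
$$
Then
$$
\ell_n\le\frac{2\Delta_n}{2S+\varepsilon}<2, \tag{12}
$$
so $P_n$ is nonempty. When $t[n]\in u_j+P_n$, the only symbol that keeps $|q[n]|\le1$ is $j$, and the encoder must send it. This proves $(\ast_{n+1})$.

*Contradiction.* Let $\bar\ell=\limsup\ell_n$. Since $(a_i)$ is summable and $(\ell_n)$ is bounded, $\limsup\Delta_n\le S\bar\ell$. By (12), $\bar\ell\le2S\bar\ell/(2S+\varepsilon)$. Hence $\bar\ell=0$ and $\Delta_n\to0$. But (11) gives $\Delta_n\ge2\varepsilon$ for all $n$. ∎

### B. Proof of Theorem 1(b)

Only the first inequality remains. Take $G_0=1$ and rescale so that the allowed inputs are $\|r\|\le K$. Put $S_n=\sum_{i\le n}|a_i|$ and fix $T$. Below, $K$ is large, and all constants depend only on $G$ and $T$. We claim that every converter has an input with
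$$
\sum_{n<T}|q[n]|\ge T+\frac1K\sum_{n<T}S_n-O(K^{-2}). \tag{13}
$$
We may assume that the left side never exceeds $T(1+S/K)$, since otherwise (13) holds.

After any history, an error of magnitude at least $1$ can be forced, because $K$ open intervals of length $2$ cannot cover a closed interval of length $2K$. Forcing such errors at all times after $n$ shows that, for every input and every $n<T$,
$$
|q[m]|\ge1-C/K\ \text{ for all }m<n\quad\Longrightarrow\quad|q[n]|\le1+T(S+C)/K. \tag{14}
$$

We construct, by induction on $n\le T$, symbols $s_0,\dots,s_{n-1}$ and numbers $v_m\in[1-O(1/K),1]$ such that these symbols are produced by

1. for each choice of signs, an input with errors $q[m]=\pm v_m$ for $m<n$;
2. an input with $1+S_m/K-O(K^{-2})\le|q[m]|\le2$ for $m<n$.

At $n=T$, item 2 gives (13).

Suppose the construction is complete for some $n<T$. By (14), there is a constant $c\ge1$ such that, after any of these histories, the encoder must choose a level within $\mu=1+c/K$ of $t[n]$. By item 1, the intervals of radius $\mu$ around the levels cover $[-W,W]$, where
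$$
W=K+\sum_{i\le n}|a_i|v_{n-i}\ge K+S_n-O(1/K).
$$
Let $Z=K-2S-2$, and let $u_1\le\dots\le u_k$ be the levels in $[-Z,Z]$. Their intervals cover $[-Z+\mu,Z-\mu]$, so $K-k=O(1)$. The other $K-k$ intervals cover the part of $[-W,W]$ outside $[u_1-\mu,u_k+\mu]$. Hence
$$
u_k-u_1\ge2W-2\mu(K-k+1).
$$
Writing $u_{j+1}-u_j=2(1+e_j)$, we obtain
$$
e_j\le c/K,\qquad\sum_{j=1}^{k-1}e_j\ge S_n-O(1/K).
$$

Call $j$ *short* if $e_j<-5c/K$. The last display shows that at most $K/6+O(1)$ indices are short. Delete these indices, their neighbors, and the two end indices. At least $K/3$ indices remain, and the deleted $e_j$ sum to at most $2c/K$. Some remaining index $j$ therefore satisfies
$$
e_j\ge S_n/K-O(K^{-2}),\qquad e_{j-1},\,e_j,\,e_{j+1}\ge-5c/K .
$$

Continue the input of item 2 so that $t[n]=(u_j+u_{j+1})/2$. This needs only $|r[n]|\le Z+2S\le K$. No level other than $u_j$ and $u_{j+1}$ is within $\mu$ of this point. Let $u^*$ be the one chosen and $s_n$ its symbol. The error has magnitude $1+e_j$, which extends item 2.

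Put $v_n=1-12c/K$. The points $u^*\pm v_n$ are reachable from every history in item 1. They are at distance at least $1+2c/K>\mu$ from every other level, so they force the symbol $s_n$. This extends item 1 and proves (13).

Now choose $T$ with $T^{-1}\sum_{n<T}S_n\ge S-\varepsilon/2$. For large $K$, (13) gives a block whose mean absolute error, in the original units, is at least $1/(K-S+\varepsilon)$. By the restart property, such blocks can be concatenated indefinitely. Jensen's inequality completes the proof. ∎

### C. Proof of Theorem 2(a)

*From a tracker to a converter.* Fix $R>\gamma_b(G^{-1})$ and $\gamma>0$. At each time choose $u[n]\in2\gamma G_0^{-1}\mathbb Z^d$ so that $q=G(r-u)$ satisfies $|q[n]|\le\gamma$. This is possible because $u[n]$ enters $q[n]$ as $-G_0u[n]$.

Feed $q$ to a rescaled $b$-symbol converter for $G^{-1}$. Its output $p$ satisfies $\|G^{-1}q-p\|\le R\gamma$. Since $u=r-G^{-1}q$,
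$$
|u[n]+p[n]|\le1+R\gamma .
$$
Around each lattice point place the cell $\gamma G_0^{-1}[-1,1)^d$. These cells are disjoint, and each has volume $(2\gamma)^d/|\det G_0|$. A cube of radius $1+R\gamma$ thus contains at most
$$
L=\left\lfloor|\det G_0|\left(\gamma^{-1}+R+|G_0^{-1}|\right)^d\right\rfloor \tag{15}
$$
lattice points.

The encoder sends the tracker's symbol and the position of $u[n]$ among these points. The decoder recovers $p[n]$, then $u[n]$, and outputs $Gu$. This uses $bL$ symbols and has peak error at most $\gamma$. If $\kappa-R-|G_0^{-1}|$ is positive, take it as $1/\gamma$, so that $bL\le K$. Letting $R\downarrow\gamma_b(G^{-1})$ gives the left inequality in (8).

*From a converter to a tracker.* Suppose a $K$-symbol converter has peak error at most $\gamma$, where $K\gamma^d<b|\det G_0|$. Choose $\eta>0$ with $K(\gamma+\eta)^d<b|\det G_0|$. Let $\Lambda=2G_0\mathbb Z^d$, a lattice with fundamental domain $G_0[-1,1)^d$.

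Consider a symbol history whose possible next outputs are $\hat y_1,\dots,\hat y_K$. For $\theta\in\mathbb R^d$, define the list
$$
\mathcal L(\theta)=\{(j,x):\ 1\le j\le K,\ \ x\in\theta+\Lambda,\ \ |x-\hat y_j|\le\gamma+\eta\}.
$$
Its mean size over a fundamental domain is $K(\gamma+\eta)^d/|\det G_0|<b$. For each symbol history, fix a $\theta$ whose list has at most $b-1$ entries.

Given a signal $e$ with $\|e\|\le\eta$, a new encoder simulates the old converter. At time $n$ it takes the $\theta$ of the simulated history and chooses the unique $r[n]\in[-1,1)^d$ for which
$$
x[n]:=(Gr)[n]-e[n]\in\theta+\Lambda .
$$
The old encoder responds with a symbol $j$ such that $|(Gr)[n]-\hat y_j|\le\gamma$. Hence $(j,x[n])\in\mathcal L(\theta)$. If $b=1$ the list is empty, which is already a contradiction.

Otherwise the new encoder sends the position of this pair in the list. By induction, the new decoder knows the simulated symbols and the signal $x$. It outputs $-G^{-1}x$, with error
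$$
G^{-1}e+G^{-1}x=r,\qquad\|r\|\le1 .
$$
Thus $\gamma_{b-1}(G^{-1})\le1/\eta$, contradicting (5). This proves the right inequality in (8). ∎

### D. Three Lemmas

For a horizon $T$, a bold letter such as $\mathbf N$ denotes the block lower triangular matrix by which the filter acts on times $0,\dots,T-1$. Put $m=dT$ and $Q=[-1,1]^m$. The first lemma is a case of the Avram–Parter theorem [17].

**Lemma 1.** *Let $N$ be stable and $\varepsilon>0$. Then*
$$
\lim_{T\to\infty}\det(\mathbf N\mathbf N^\top+\varepsilon^2I)^{1/(2T)}=\exp\left(\frac1{4\pi}\int_0^{2\pi}\log\det\big(N(e^{i\omega})N(e^{i\omega})^*+\varepsilon^2I\big)\,d\omega\right).
$$
*For $N$ as in (1), the right side decreases to $|\det G_0|M(G)$ as $\varepsilon\downarrow0$.*

*Proof.* Let $\mathbf C$ be the block circulant matrix of cyclic convolution with $N$. If $N$ is a polynomial, $\mathbf N-\mathbf C$ has boundedly many nonzero entries. In general, both matrices have spectral norm at most $\sum_j\|N_j\|_2$. Truncating $N$ therefore shows that $\mathbf N-\mathbf C$ has Frobenius norm $o(\sqrt T)$.

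The gradient of $A\mapsto\log\det(AA^\top+\varepsilon^2I)$ is $2(AA^\top+\varepsilon^2I)^{-1}A$, with Frobenius norm at most $\sqrt m/\varepsilon$. Replacing $\mathbf N$ by $\mathbf C$ thus changes the log-determinant by $o(T)$. The discrete Fourier transform turns the expression for $\mathbf C$ into a Riemann sum for the integral. The last assertion is monotone convergence. ∎

**Lemma 2.** *Inequality (10) holds for factorizable $G$. Consequently $b(G)\ge M(G)$.*

*Proof.* A converter with latency $h$ and peak error at most $\gamma$ covers $\mathbf GQ$ by at most $K^{T+h}$ translates of $\gamma Q$. Hence, for $\varepsilon>0$,
$$
\operatorname{vol}(\mathbf GQ+\varepsilon Q)\le K^{T+h}\,2^m(\gamma+\varepsilon)^m .
$$
Since $\det\mathbf D=1$, the left side equals $\operatorname{vol}(\mathbf NQ+\varepsilon\mathbf DQ)$. By the zonotope volume formula [18], this is $2^m$ times the sum of the absolute maximal minors of $[\mathbf N\ \ \varepsilon\mathbf D]$. By the Cauchy–Binet formula, it is at least $2^m\sqrt{\det A}$, where
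$$
A=\mathbf N\mathbf N^\top+\varepsilon^2\mathbf D\mathbf D^\top .
$$

The identity $\mathbf{NX}+\mathbf{DY}=I$ gives $A\succeq cI$, with $c>0$ independent of $T$. So for $0<\delta<1$,
$$
A\succeq(1-\delta)\mathbf N\mathbf N^\top+\delta cI .
$$
Take $T$th roots and apply Lemma 1 to get
$$
K(\gamma+\varepsilon)^d\ge(1-\delta)^{d/2}|\det G_0|M(G).
$$
Letting $\delta,\varepsilon\downarrow0$ proves (10). If $b(G)$ is finite, then (8) and (10) give $b(G)\ge M(G)$ as $K\to\infty$. ∎

In the next lemma, block $k$ consists of the times $kT,\dots,(k+1)T-1$.

**Lemma 3.** *Let $G$ be factorizable and $\beta>M(G)$. There are $T$, $R<\infty$ and a scheme with the following properties for all $\|e\|\le1$. At the end of block $k$, it computes from the past of $e$ an index $i_k$ with at most $\beta^T$ possible values. On block $k$, it computes an estimate $p$ from $i_0,\dots,i_{k-2}$ alone. The estimate satisfies $\|G^{-1}e-p\|\le R$.*

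*Proof.* Since $G^{-1}e=N^{-1}(De)$ and $De$ is uniformly bounded, it suffices to treat $G=N$. Replacing $N$ by $N_0^{-1}N$, assume $N_0=I$, so that $\det\mathbf N=1$.

*A covering.* We first find $C$ such that, for all large $T$, the ellipsoid
$$
E=\{w\in\mathbb R^m:\ \|\mathbf Nw\|_2\le2\sqrt m\}
$$
is covered by at most $\beta^T$ translates of $CQ$. We use the Gaussian shift argument from the proof of the dual Sudakov inequality [19]. Let $\mathbb P$ be the centered Gaussian measure with covariance
$$
\Sigma=\alpha\big((\mathbf N^\top\mathbf N)^{-1}+\varepsilon^{-2}I\big),\qquad\alpha>0 .
$$
We have $w^\top\Sigma^{-1}w\le4m/\alpha$ on $E$, and
$$
\Sigma^{-1}\preceq(\varepsilon^2/\alpha)I,\qquad\det\Sigma=(\alpha/\varepsilon^2)^m\det(\mathbf N\mathbf N^\top+\varepsilon^2I).
$$
For $w\in E$, symmetry of $Q$ and then comparison of densities give
$$
\mathbb P\big(w+\tfrac C2Q\big)\ge e^{-2m/\alpha}\,\mathbb P\big(\tfrac C2Q\big)\ge e^{-2m/\alpha}\,\pi_0^m\,\det(\mathbf N\mathbf N^\top+\varepsilon^2I)^{-1/2}.
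$$
Here $\pi_0$ is the probability that a standard normal variable has magnitude at most $C\varepsilon/(2\sqrt\alpha)$.

Choose $\varepsilon$ small, then $\alpha$ large, then $C$ large. By Lemma 1, the right side is at least $\beta^{-T}$ for all large $T$. A maximal disjoint family of cubes $w+\frac C2Q$ with $w\in E$ therefore has at most $\beta^T$ members. Doubling their radii covers $E$.

*The scheme.* Let $\sigma_i=\sum_{j>i}|N_j|$, which tends to zero. Fix $T$ so large that the covering exists and $C^2\sum_{i<T}\sigma_i^2\le T$.

Put $w=N^{-1}e$. Suppose $i_0,\dots,i_{k-1}$ determine an approximation $\hat w$ within $C$ of $w$ on all blocks before $k$. On block $k$, the equation $Nw=e$ reads
$$
\mathbf Nw^{(k)}=e^{(k)}-g-\xi .
$$
Here $g$ is the known contribution of the earlier $\hat w$, and $\xi$ is the contribution of the earlier $w-\hat w$. We have $|\xi[i]|\le C\sigma_i$, so $\|\xi\|_2\le\sqrt m$ and $w^{(k)}+\mathbf N^{-1}g\in E$. Let $i_k$ name a covering cube that contains this point. This defines $\hat w$ on block $k$, again within $C$ of $w$.

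To obtain $p$ on block $k$, take $\hat w$ through block $k-2$ and continue it over two blocks by the homogeneous recursion $Nw=0$. The error is at most $(1+C\|N\|_1)\sum_{j<2T}|(N^{-1})_j|$, independently of $k$. ∎

### E. Proof of Theorem 2(b)

By part (a), it suffices to evaluate $b(G)$.

A one-symbol converter has a fixed output, so a filter is $1$-trackable exactly when it is stable. Thus $b(G)=1$ exactly when $G$ is minimum phase.

If $b>M(G)$ is an integer, apply Lemma 3 with $\beta=b$ and transmit $i_k$ during block $k+1$. This shows that $G^{-1}$ is $b$-trackable. Together with Lemma 2,
$$
M(G)\le b(G)\le\lfloor M(G)\rfloor+1 .
$$
It remains to exclude the case $b(G)=M(G)=b\ge2$. Suppose it occurs.

By (1), $N^{-1}=X+G^{-1}Y$. Since $X$ and $Y$ are stable, $N^{-1}$ is $b$-trackable. Normalize $N_0=I$, so that $M(N)=b$, and let $R>0$ bound the error of a tracker. Applying it to real and imaginary parts gives a $b^2$-symbol tracker on $\mathbb C^d=\mathbb R^{2d}$.

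*Trackability survives small perturbations.* Let $\Delta$ be a complex filter with $\Delta_0=0$ and $\|\Delta\|_1\le1/(2R)$, where the norm is that of the corresponding real filter on $\mathbb R^{2d}$. Given $\|e'\|\le1/2$, feed the tracker with $e=e'-\Delta w$, where $p$ is its output and $w=N^{-1}e-p$ is its error. This is well defined because $\Delta_0=0$. By induction, $\|e\|\le1$ and $\|w\|\le R$. Moreover,
$$
(N+\Delta)^{-1}e'-(N+\Delta)^{-1}Np=w .
$$
The decoder can compute the second term, so $(N+\Delta)^{-1}$ is $b^2$-trackable.

Define $M$ for stable complex filters by (2). The real form of $N+\Delta$ is similar to the direct sum of $N+\Delta$ and the filter with conjugated coefficients. Its measure is therefore $M(N+\Delta)^2$. Lemma 2 now gives
$$
M(N+\Delta)\le b=M(N)\qquad\text{for all such }\Delta. \tag{16}
$$

*This local maximum is impossible.* Choose a real $\Delta$ with $\|\Delta\|_1\le1/(8R)$ such that $P=N+\Delta$ is a polynomial truncation of $N$. The function $\zeta\mapsto\log M(N+\zeta\Delta)$ is subharmonic, being an average of logarithms of moduli of locally uniformly bounded holomorphic functions. By (16), its maximum on $|\zeta|<2$ is attained at $0$. It is therefore constant there, and $M(P)=b>1$.

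By Jensen's formula, $\det P$ has a zero in $|\lambda|<1$. The same formula shows that $M(P(t\lambda))>b$ for every $t>1$. For $t$ close to $1$, this contradicts (16). ∎

### F. Proof of Theorem 3

Lemma 2 gives the lower bound, so it suffices to attain it asymptotically with $h=1$.

Fix $\beta>M(G)$. Use the converter of Appendix C with the scheme of Lemma 3 as its tracker, and attach $i_k$ to the first message of block $k+1$. The message at time $n$ then has at most $L_n$ values, where $L_n=L\beta^T$ if $T$ divides $n$, and $L_n=L$ otherwise. By (15), $L=|\det G_0|\gamma^{-d}(1+o(1))$ as $\gamma\downarrow0$.

Let $j(n)\in\{1,\dots,T\}$ be congruent to $n$ modulo $T$, and put $A_n=\lceil\sqrt L\,\beta^{j(n)}\rceil$. Write message $n$ as two digits, with $A_n$ and $\lceil L_n/A_n\rceil$ possible values. Send the first digit at time $n$ and the second at time $n+1$. The symbol at time $n+1$ then needs at most
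$$
\lceil L_n/A_n\rceil A_{n+1}\le\big(\sqrt L\,\beta^{1-j(n+1)}+1\big)\big(\sqrt L\,\beta^{j(n+1)}+1\big)=\beta L+O(\sqrt L)
$$
values. The symbol at time $0$ needs only $O(\sqrt L)$.

The decoder has message $n$ at time $n+1$ and achieves peak error at most $\gamma$. Hence
$$
\limsup_{K\to\infty}K\gamma_{K,1}(G)^d\le\beta|\det G_0| .
$$
Let $\beta\downarrow M(G)$. ∎

### G. Proof of Corollary 1

The sensor can compute past controls from its own symbols. Since $G_0\ne0$, observing $y[0],\dots,y[n]$ is equivalent to observing $r[0],\dots,r[n]$. Likewise, $\hat y=-Gv$ ranges over all decoders as $v$ ranges over all controllers. We have
$$
y[n+\tau]=\sum_{j<\tau}G_j\,r[n+\tau-j]+(Hr-\hat y)[n].
$$
The last term depends only on inputs up to time $n$. The sum involves only later inputs, which can be chosen freely. The worst-case magnitudes of the two terms therefore add, and the outputs before time $\tau$ are no larger. This proves the formula. The control is bounded whenever $y$ is, because $\lambda^\tau v=G^{-1}y-r$. ∎
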